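\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\Fcal{\mathcal F}
\def\Mcal{\mathcal M}
\def\Ncal{\mathcal N}
\def\Vol{\operatorname{Vol}}
\def\eps{\varepsilon}

\begin{document}
\title{A Short Proof of Convergence for Augmentation Invariant Manifold Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Augmentation invariant manifold learning builds a data representation from a Gaussian kernel averaged over augmented copies of each sample. Its main guarantee, due to Wang, is that the resulting eigenvectors converge uniformly to the Laplace--Beltrami eigenfunctions of the invariant factor of a product manifold. The existing proof relies on heat kernel expansions, chaining, and perturbation theory for spectral projections. We give a short proof that needs none of these tools. It uses two lemmas, one from differentiating a Gaussian and one from Hoeffding's inequality, followed by linear algebra. The argument recovers the original rates and shows that two augmented copies per sample are enough. The pointwise limit of the graph Laplacian and the risk bounds for the downstream $k$-nearest neighbor classifier follow with little extra work.
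\end{abstract}

\section{Introduction}

\subsection{Spectral Methods for Augmented Data}

Self-supervised learning seeks features that do not change when a sample is rotated, cropped, or otherwise augmented. Manifold learning seeks features that reflect the geometry of the data \citep{coifman2006}. \citet{wang2022} combined the two aims by averaging the kernel of diffusion maps over augmented copies. The central result of that paper, its Theorem 3, gives the rate at which the eigenvalues and eigenvectors of this method converge, the latter in the maximum norm. The finite sample guarantee for classification, its Theorem 4, rests on this result.

The original proof has five steps and ten lemmas, and it calls on the arguments of three propositions of \citet{dunson2021}. Much of the work goes into carrying eigenvectors along a chain of intermediate operators. Can the data matrix be compared with its limit directly? Does the randomness of the augmented copies have to be averaged away first? We show that a direct comparison is possible, and that it works with any number of copies greater than one.

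\subsection{The Product Manifold Model}

The data lie on $\Mcal=T(\Ncal_s\times\Ncal_v)\subset\RR^D$, where $T$ is an isometric embedding. The factor $\Ncal_s$, of dimension $d_s\ge1$, carries the signal. Augmentation acts on the factor $\Ncal_v$, of dimension $d_v$. We put $d=d_s+d_v$, write $\phi_x$ for the $\Ncal_s$-coordinate of $x\in\Mcal$, and call $\{x:\phi_x=\phi\}$ the fiber over $\phi$. We observe $n$ views of each of $m$ samples,
$$
X_{i,a}=T(\phi_i,\psi_{i,a}),\qquad 1\le i\le m,\quad 1\le a\le n.
$$
The $\phi_i$ have density $f$ on $\Ncal_s$, the $\psi_{i,a}$ are uniform on $\Ncal_v$, and all of them are independent. A function on $\Mcal$ is \emph{invariant} if it is constant on each fiber. We identify such functions with functions on $\Ncal_s$.

\subsection{A Peek at the Proof}

Up to small relative errors, the transition matrix of the method factors as $RG$. Here $G$ turns a vector into a sum of Gaussians on $\Mcal$, and $R$ averages a function over the views of each sample. The reversed product $GR$ is an average of $m$ independent terms. Its mean is close to $HJ$, where $H$ is a short step of heat flow on $\Mcal$ and
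$$
J=\Pi+\frac1n(I-\Pi),\qquad \Pi=\text{averaging over fibers}.
$$
Thus a vector that is nearly fixed by the matrix gives a function that is nearly fixed by $HJ$. Iterating $HJ$ has two effects. The factor $1/n$ removes the part of the function that is not invariant, and the heat flow removes the high frequencies. The maximum norm of the vector is therefore controlled by its inner products with finitely many sampled eigenfunctions of $\Ncal_s$. This is inequality \eqref{eq:key}. Applied to an eigenvector, it rules out spurious eigenvalues. Applied to the error in that eigenvector, it gives the rate.

\subsection{Contributions and Comparisons with Earlier Work}

\begin{enumerate}
\item We prove Theorem 3 of \citet{wang2022} without using any earlier convergence result for graph Laplacians. The closest arguments are those of that paper and of \citet{dunson2021}. For data without augmentation, uniform convergence has also been obtained from Lipschitz regularity on random graphs \citep{calder2022lip} and, on flat tori, from Hardy space estimates and spectral stability theory \citep{wormell2021}. These two works allow much smaller bandwidths than we do, at the price of a longer analysis. Inequality \eqref{eq:key} takes the place of their regularity and stability theories.

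\item The original theorem needs $n\gg\log m$, because it treats the averaged kernel as a perturbation of its expectation. We need only $n\ge2$, and our bounds do not involve $n$. Related results for invariant kernels include convergence in $L^2$ \citep{wang2023} and pointwise convergence under exact averaging over a group \citep{vigder2026}.

\item Several ingredients are borrowed. Comparing the Gaussian operator with the heat operator goes back to \citet{belkin2006} and \citet{smolyanov2007}. We make the comparison by Duhamel's principle and the identity behind the monotonicity formula of \citet{huisken1990}. Exchanging $RG$ with $GR$ is a standard device for kernel matrices \citep{vonluxburg2008,wahl2024}. Iteration over many short steps appears in \citet{wormell2021} and \citet{cheng2026}. \citet{cheng2022} exclude spurious eigenvalues by heat smoothing and sharpen eigenvalue rates with the Dirichlet form. Inequality \eqref{eq:key} has the form of Ehrling's inequality in elliptic theory. Our contribution is its direct derivation in the maximum norm through the operator $J$, and the short proof that results.
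\end{enumerate}

\section{Augmentation Invariant Diffusion Maps}

\subsection{The Method}

Let $|\cdot|$ be the Euclidean norm. For a bandwidth $t>0$, set
$$
W_j(x)=\frac1n\sum_{a=1}^n e^{-|x-X_{j,a}|^2/t},\qquad
W_{ij}=\frac1n\sum_{a=1}^nW_j(X_{i,a}),\qquad
D_i=\frac1m\sum_{j=1}^mW_{ij}.
$$
The transition matrix, called $P^{(1)}$ by \citet{wang2022}, and the graph Laplacian are
$$
P_{ij}=\frac{W_{ij}/D_j}{\sum_{j'}W_{ij'}/D_{j'}},\qquad A=\frac{I-P}{\tau},\qquad\text{where }\tau=\frac t4 .
$$
Let $0=\hat\lambda_0\le\hat\lambda_1\le\cdots$ be the eigenvalues of $A$, with eigenvectors $\vec\eta_l$ normalized by $m^{-1}\sum_i\vec\eta_{l,i}^{\;2}=1$. At a new point we use the Nystr\"om extension
$$
\hat\eta_l(x)=\frac1{1-\tau\hat\lambda_l}\cdot\frac{\sum_jW_j(x)\vec\eta_{l,j}/D_j}{\sum_jW_j(x)/D_j}.
$$
An exactly invariant extension is obtained by replacing $W_j$ with its fiber average $\Pi W_j$. Our results hold for both versions.

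\subsection{Convergence Analysis}

Write $\Delta=\operatorname{div}\nabla$. Let $0=\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$ on $\Ncal_s$, with eigenfunctions $\eta_l$ orthonormal in $L^2(\Ncal_s)$. Fix $N\ge1$.

\begin{assumption}\label{as:model}
The model satisfies the following conditions.
\begin{enumerate}
\item The manifolds $\Ncal_s$ and $\Ncal_v$ are smooth, compact and without boundary, $\Ncal_s$ is connected, and $T$ is smooth.
\item The density $f$ is twice differentiable with finite $C^2$ norm, and $1/\kappa<f<\kappa$.
\item The gap $\min_{0\le l\le N}(\lambda_{l+1}-\lambda_l)$ is positive.
\end{enumerate}
\end{assumption}

These are the conditions of the original theorem, where compactness, the $C^2$ norm and the gap enter through the constants. Our constants may depend on $N$, the gap, $\kappa$, the $C^2$ norm of $f$, the dimensions, volumes and diameters of the manifolds, and the reach of $\Mcal$. They never depend on $m$, $n$ or $t$.

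\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:model}, for every $\eps\in(0,1]$ there are $t_\eps,C_\eps>0$ with the following property. Let $m\ge3$, $n\ge2$ and
$$
(\log m/m)^{1/(2d+4)}\le t\le t_\eps .
$$
Then, with probability at least $1-m^{-2}$, for every $l\le N$ there are $a_l\in\{-1,1\}$ and $c_l>0$ such that $\kappa^{-1}-C_\eps t\le c_l^2\le\kappa+C_\eps t$ and
$$
|\hat\lambda_l-\lambda_l|\le C_\eps t,\qquad
\max_{i\le m}|a_lc_l\vec\eta_{l,i}-\eta_l(\phi_i)|\le\eps\sqrt t,\qquad
\sup_{x\in\Mcal}|a_lc_l\hat\eta_l(x)-\eta_l(\phi_x)|\le\eps\sqrt t .
$$
\end{theorem}

To recover Theorem 3 of \citet{wang2022}, take $\eps=1$ and the bandwidth used there,
\begin{equation}\label{eq:band}
t=c_1\left\{(\log m/m)^{2/(4d+13)}+(\log m/n)^{2/(2d+5)}\right\}.
\end{equation}
When $m$ and $n/\log m$ are large, this $t$ is admissible, $C_\eps t\le t^{3/4}$, and $1/\kappa<c_l<\kappa$. Hence
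\begin{align*}
|\hat\lambda_l-\lambda_l|&\le c_1^{3/4}\left\{(\log m/m)^{3/(8d+26)}+(\log m/n)^{3/(4d+10)}\right\},\\
\max_i|a_lc_l\vec\eta_{l,i}-\eta_l(\phi_i)|&\le c_1^{1/2}\left\{(\log m/m)^{1/(4d+13)}+(\log m/n)^{1/(2d+5)}\right\}=:\epsilon_{m,n}.
\end{align*}
These are the original bounds, with one correction of scale. The original statement uses $(I-P)/t$. Since $e^{-|x-y|^2/t}$ corresponds to heat flow for time $t/4$, the eigenvalues of that matrix tend to $\lambda_l/4$.

The same estimates give the pointwise limit in Theorem 1 of \citet{wang2022}. With $D(\phi)=m^{-1}\sum_i\Pi W_i(\phi)$, the operator considered there is
$$
L^t_{m,n}g(\phi)=\frac1{mt}\sum_{i=1}^m\frac{\Pi W_i(\phi)}{\sqrt{D(\phi)D_i}}\,\{g(\phi)-g(\phi_i)\}.
$$

\begin{theorem}\label{thm:point}
Suppose the first two conditions of Assumption~\ref{as:model} hold. Let $n\ge1$ and $t=m^{-1/(d+4)}$. For every twice differentiable $g$ and every $\phi\in\Ncal_s$, as $m\to\infty$,
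$$
L^t_{m,n}g(\phi)\longrightarrow-\frac1{4f(\phi)}\operatorname{div}(f\nabla g)(\phi)\qquad\text{in probability}.
$$
\end{theorem}

The coefficient $-1/4$ corrects the printed value $1/2$. Its sign is forced, because $L^t_{m,n}g\ge0$ at a maximum of $g$.

\section{Consequences for Downstream Analysis}

Suppose we also observe $s$ independent copies of a labeled pair $(X,Y)\in\Mcal\times\{-1,1\}$, independent of the augmented data. Put $\gamma(x)=\PP(Y=1\mid X=x)$.

\begin{assumption}\label{as:knn}
The labeled data satisfy the following conditions.
\begin{enumerate}
\item $|\gamma(x)-\gamma(y)|\le L\,d_{\Ncal_s}(\phi_x,\phi_y)^\alpha$ for all $x,y\in\Mcal$.
\item $\PP(0<|\gamma(X)-1/2|\le u)\le C_0u^\beta$ for all $u>0$.
\item The density of $X$ on $\Mcal$ is at least $1/\kappa$.
\end{enumerate}
\end{assumption}

For a fixed $\ell\ge0$, the ideal and the estimated representations are
$$
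\Theta(x)=\big(e^{-\ell\lambda_l}\eta_l(\phi_x)\big)_{l=1}^N,\qquad
\hat\Theta(x)=\big(e^{-\ell\hat\lambda_l}\hat\eta_l(x)\big)_{l=1}^N .
$$
We take $N$ large enough that $\Theta$ embeds $\Ncal_s$. Its distortion $\chi$ is the ratio of the largest to the smallest value of $|d\Theta(\xi)|$ over all unit tangent vectors $\xi$ of $\Ncal_s$. Let $\hat h_X$, $\hat h_\Theta$ and $\hat h_{\hat\Theta}$ be the $k$-nearest neighbor classifiers based on $X$, $\Theta(X)$ and $\hat\Theta(X)$, with distance ties broken independently of the labels. Let $r(\hat h)$ be the excess misclassification risk, averaged over the labeled sample, and let $w_d$ be the volume of the unit ball of $\RR^d$.

\begin{theorem}\label{thm:knn}
Suppose Assumptions~\ref{as:model} and \ref{as:knn} hold, and put $\varrho=\{2\kappa k/(s\,w_{d_s}\Vol\Ncal_v)\}^{1/d_s}$. There is a constant $C_\beta$, depending only on $\beta$, such that for sufficiently small $k/s$,
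$$
r(\hat h)\le3C_0\max\left\{2L\delta^\alpha,\frac{C_\beta}{\sqrt k}\right\}^{1+\beta},\qquad
\delta=\begin{cases}
\{4\kappa k/(sw_d)\}^{1/d},&\hat h=\hat h_X,\\
4\chi\varrho,&\hat h=\hat h_\Theta,\\
\max\{4\kappa\chi\varrho,\sqrt t\},&\hat h=\hat h_{\hat\Theta}.
\end{cases}
$$
The last case holds on the event of Theorem~\ref{thm:main}, for sufficiently small $\eps$ and $t$. The first two cases do not need the gap condition.
\end{theorem}

With $k=c_0s^{2\alpha/(2\alpha+d_s)}$ and the bandwidth \eqref{eq:band}, we obtain
$$
r(\hat h_{\hat\Theta})\le Cs^{-\alpha(1+\beta)/(2\alpha+d_s)}+C\epsilon_{m,n}^{\alpha(1+\beta)}
$$
with probability at least $1-m^{-2}$. This is Theorem 4 of \citet{wang2022}, and the first two cases give Theorem 2 there.

That paper takes $\ell_0$ and $N_0$ from Theorem 5.1 of \citet{portegies2016}, which provides values for which $\Theta$ is an embedding with $\chi\le2$. For these values and large $c_0$, substitution also gives the explicit prefactors stated there. For $\ell=0$ we have $\chi\le2e^{\ell_0\lambda_{N_0}}$, which amounts to replacing $s$ by $e^{-d_s\ell_0\lambda_{N_0}}s$ in both $k$ and the bound. (The minus sign in this exponent is present in Theorem 2 there but missing from Theorem 4.)

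\section{Concluding Remarks}

The proof uses the assumption $n\ge2$ once, to make $n^{-p}$ small when $p$ is of order $1/t$. It cannot be dropped: for $n=1$ the method is ordinary diffusion maps, whose limit is the Laplacian of all of $\Mcal$. With two views and the smallest admissible bandwidth, Theorem~\ref{thm:main} gives the rates $(\log m/m)^{1/(2d+4)}$ for eigenvalues and $(\log m/m)^{1/(4d+8)}$ for eigenvectors. We do not claim that these are optimal, since Hoeffding's inequality makes no use of the small variance of a localized kernel.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\def\thesection{S\arabic{section}}
\def\theequation{S\arabic{equation}}

\begin{center}
{\Large\bf Supplement: Proofs}
\end{center}

\section{Notation and Facts from Differential Geometry}

We write $\|\cdot\|$ for the supremum norm of a function or vector. Error terms for functions and vectors are measured in this norm. Put $\rho_x(y)=d_{\Ncal_s}(\phi_x,\phi_y)$. We use three standard facts \citep{federer1959,li2012}. Their constants are controlled by the quantities listed after Assumption~\ref{as:model}, since the reach bounds the curvature.

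\begin{itemize}
\item[(F1)] The mean curvature vector of $\Mcal$ is bounded. For $x,y\in\Mcal$, the component of $y-x$ normal to $\Mcal$ at $y$ has length at most $C|x-y|^2$, and $\rho_x(y)\le C|x-y|$. A Euclidean ball of radius $r$ meets $\Mcal$ in volume at most $Cr^d$, and $Cr^{-d}$ such balls cover $\Mcal$ when $r\le1$.
\item[(F2)] The heat semigroup $H_\sigma=e^{\sigma\Delta}$ of $\Mcal$ preserves positivity, constants and integrals, and $\|H_\sigma g-g\|\le\sigma\|\Delta g\|$. As $\Mcal$ is a product, $H_\sigma$ commutes with $\Pi$ and acts on invariant functions as the heat semigroup of $\Ncal_s$.
\item[(F3)] For $j\ge1$, we have $C^{-1}j^{2/d_s}\le\lambda_j\le Cj^{2/d_s}$ and $\|\eta_j\|+\|\nabla\eta_j\|\le Cj^{C}$.
\end{itemize}

Let $\nu$ be the volume measure of $\Mcal$ divided by $\Vol\Ncal_v$. The $\eta_j$ are then orthonormal in $L^2(\nu)$. Put $H=H_\tau$ and
$$
K_x(y)=\frac{\Vol\Ncal_v}{(4\pi\tau)^{d/2}}\,e^{-|x-y|^2/(4\tau)},\qquad Kg(x)=\int K_xg\,d\nu .
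$$
Multiplying the weights by a constant does not change $P$, $\hat\eta_l$ or $L^t_{m,n}$. From now on, $W$ and $D$ are formed with the kernel $K_x(y)$. For a function $g$ on $\Mcal$ and vectors $v,v'\in\RR^m$, define
$$
(Rg)_i=\frac1n\sum_{a=1}^ng(X_{i,a}),\qquad
[v,v']=\frac1m\sum_{i=1}^m\frac{v_iv_i'}{f(\phi_i)},\qquad
Gv(x)=[RK_x,v].
$$
Both $R$ and $G$ preserve positivity, and $(RG)_{ij}=W_{ij}/\{mf(\phi_j)\}$. The operator $J=n^{-1}I+(1-n^{-1})\Pi$ is a contraction for $\|\cdot\|$, as are $R$ and $H$.

\section{Proof}

Constants written $C$ or $O(\cdot)$ do not depend on $\eps$, while those written $C_\eps$ or $O_\eps(\cdot)$ may. We always take $\tau$ sufficiently small in terms of $\eps$, which forces $m$ to be large. The two lemmas are proved in Section~\ref{sc:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}

Step 3 will specify a nonrandom integer $N'=N'(\eps)>N$. Define
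$$
\Gamma_{jl}(\phi)=H\big[(\eta_j-\eta_j(\phi))(\eta_l-\eta_l(\phi))\big](\phi).
$$
Let $\Fcal$ consist of $K_x,\rho_x,\rho_x^2$ for $x\in\Mcal$, together with $1,f,\eta_j,\eta_j\eta_l,\Gamma_{jl}$ for $j,l\le N'$. Since $\sqrt{\log m/m}\le t^{d+2}$, Lemma~\ref{lm:sample} shows that with probability at least $1-m^{-2}$,
\begin{equation}\label{eq:event}
[Rg,Rg']=\int g\,Jg'\,d\nu+O(\tau^{d+2}\|g\|\|g'\|)\qquad\text{for all }g,g'\in\Fcal .
\end{equation}
The rest of the proof is deterministic. As \eqref{eq:event} holds for all $x$ at once, we may take $x$ to be a data point.

\subsubsection*{Step 1: the normalization}

We have $\|K_x\|\le C\tau^{-d/2}$, and $J$ fixes invariant functions. So \eqref{eq:event} gives
\begin{equation}\label{eq:GR}
GRg=Kg+O(\tau^2\|g\|)\qquad\text{for invariant }g\in\Fcal .
\end{equation}
By Lemma~\ref{lm:heat} with $q=0$ and (F2), it follows that $GRf=f+O(\tau)$ and $G1=1+O(\tau)$. In particular $\|Gv\|\le C\|v\|$ for all $v$, and
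$$
D_i=(RGRf)_i=f(\phi_i)+O(\tau),\qquad E_i:=\frac1m\sum_j\frac{W_{ij}}{D_j}=(1+O(\tau))(RG1)_i=1+O(\tau).
$$
Therefore
\begin{equation}\label{eq:P}
P_{ij}=\frac{W_{ij}}{mD_jE_i}=(1+O(\tau))(RG)_{ij},\qquad
\omega_i:=\frac{E_i}{mD_i}=\frac{1+O(\tau)}{mf(\phi_i)}.
\end{equation}
Since $\omega_iP_{ij}$ is symmetric, $A$ is self-adjoint for the inner product $\langle v,v'\rangle=\sum_i\omega_iv_iv_i'$, and
\begin{equation}\label{eq:form}
\langle v,Av'\rangle=\frac1{2\tau}\sum_{i,j}\omega_iP_{ij}(v_j-v_i)(v_j'-v_i').
\end{equation}
Finally, \eqref{eq:P} and \eqref{eq:event} with $g'=1$ give
\begin{equation}\label{eq:quad}
\sum_i\omega_ig(\phi_i)=\int g\,d\nu+O(\tau\|g\|)\qquad\text{for invariant }g\in\Fcal .
\end{equation}

\subsubsection*{Step 2: approximate eigenvectors}

Put $e_l=R\eta_l=(\eta_l(\phi_i))_{i\le m}$ and $r_l=(A-\lambda_l)e_l$. We claim that for $j,l\le N'$,
\begin{equation}\label{eq:approx}
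\langle e_j,e_l\rangle=\delta_{jl}+O(\tau),\qquad \|r_l\|=O(\sqrt\tau),\qquad \langle e_j,r_l\rangle=O(\tau).
\end{equation}
In this step only, constants may depend on $j$ and $l$. They are thus independent of $\eps$ when $j,l\le N$. The first claim is \eqref{eq:quad} for $\eta_j\eta_l$.

Fix $i$. Take $g=\eta_l-\eta_l(\phi_i)$ and $q=1$, or $g=(\eta_j-\eta_j(\phi_i))(\eta_l-\eta_l(\phi_i))$ and $q=2$. For any $x$ in the fiber over $\phi_i$, we have $|g|\le C\rho_x^q\le C|x-\cdot|^q$. By \eqref{eq:GR}, linearity and Lemma~\ref{lm:heat},
$$
GRg(x)=Hg(\phi_i)+O(\tau^{1+q/2}),\qquad GR|g|(x)\le C\,GR\rho_x^q(x)=O(\tau^{q/2}).
$$
Average over $x=X_{i,1},\dots,X_{i,n}$. By the second bound, the factors $1+O(\tau)$ in \eqref{eq:P} contribute $O(\tau^{1+q/2})$. Hence
\begin{equation}\label{eq:local}
(PRg)_i=Hg(\phi_i)+O(\tau^{1+q/2}).
\end{equation}
For $q=1$ this reads $(P-I)e_l=(e^{-\tau\lambda_l}-1)e_l+O(\tau^{3/2})$, which gives the second claim.

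For $q=2$ we have $Hg(\phi_i)=\Gamma_{jl}(\phi_i)$. Lemma~\ref{lm:heat} gives $\|\Gamma_{jl}\|=O(\tau)$, and expanding the product gives $\Gamma_{jl}=H(\eta_j\eta_l)+(1-e^{-\tau\lambda_j}-e^{-\tau\lambda_l})\eta_j\eta_l$. By \eqref{eq:form}, \eqref{eq:local} and \eqref{eq:quad},
$$
\langle e_j,Ae_l\rangle=\frac1{2\tau}\int\Gamma_{jl}\,d\nu+O(\tau)=\frac{1-e^{-\tau\lambda_l}}\tau\,\delta_{jl}+O(\tau)=\lambda_l\delta_{jl}+O(\tau).
$$
This proves the third claim.

\subsubsection*{Step 3: a bound in the maximum norm}

We show that, for a suitable $N'$, every $v\in\RR^m$ and $\lambda\in[0,\lambda_N+1]$ satisfy
\begin{equation}\label{eq:key}
\|v\|\le\eps\|(A-\lambda)v\|+C_\eps\max_{j\le N'}|\langle v,e_j\rangle| .
\end{equation}
Put $B=\|v\|+\|(A-\lambda)v\|$ and $u=Gv$. By \eqref{eq:P},
$$
Ru=Pv+O(\tau B)=v+O(\tau B),\qquad\text{and so}\qquad GRu=u+O(\tau B).
$$
On the other hand, $u$ is a linear combination of the functions $K_{X_{i,a}}\in\Fcal$, and the absolute values of the coefficients sum to at most $\kappa\|v\|$. Applying \eqref{eq:event} to the pairs $K_x,K_{X_{i,a}}$ gives $GRu=KJu+O(\tau^2B)$. With Lemma~\ref{lm:heat} for $q=0$, we conclude that
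$$
u=HJu+O(\tau B).
$$

Fix $\sigma\in(0,1)$ and iterate this relation $p=\lceil\sigma/\tau\rceil$ times. The operator $HJ$ is a contraction, so the errors add up to $O(\sigma B)$. Moreover,
$$
(HJ)^p=H_{p\tau}\{\Pi+n^{-p}(I-\Pi)\},
$$
and $n^{-p}\le2^{-p}\le\sigma$ for small $\tau$. Thus $u=H_{p\tau}\Pi u+O(\sigma B)$. Expanding $\Pi u$ in eigenfunctions yields
$$
\|v\|\le\|u\|+C\tau B\le C\sigma B+\sum_{j\ge0}e^{-\sigma\lambda_j}\|\eta_j\|\,\Big|\int u\eta_j\,d\nu\Big| .
$$
By (F3), we can choose $N'>N$ with $\sum_{j>N'}e^{-\sigma\lambda_j}\|\eta_j\|\le\sigma$. Each integral is at most $C\|v\|$ in absolute value by the Cauchy--Schwarz inequality, so the terms with $j>N'$ contribute $O(\sigma B)$. For $j\le N'$, we have $K\eta_j=\eta_j+O_\sigma(\tau)$ by Lemma~\ref{lm:heat} and (F2). The symmetry of the kernel and \eqref{eq:P} then give
$$
\int u\eta_j\,d\nu=[RK\eta_j,v]=\langle v,e_j\rangle+O_\sigma(\tau\|v\|).
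$$
For small $\tau$ we obtain $\|v\|\le C\sigma B+C_\sigma\max_{j\le N'}|\langle v,e_j\rangle|$, where $C\ge1$ does not depend on $\sigma$. Taking $\sigma=\eps/(2C)$ and moving $\eps\|v\|/2$ to the left proves \eqref{eq:key}.

\subsubsection*{Step 4: eigenvalues and eigenvectors}

Let $v_0,v_1,\dots$ be eigenvectors of $A$ for $\hat\lambda_0,\hat\lambda_1,\dots$, orthonormal for $\langle\cdot,\cdot\rangle$. Fix $l\le N$ and write $v=v_l$, $\lambda=\hat\lambda_l$. The min-max principle on the span of $e_0,\dots,e_l$, together with \eqref{eq:approx}, gives $0\le\lambda\le\lambda_l+O(\tau)$. By self-adjointness,
\begin{equation}\label{eq:pair}
(\lambda-\lambda_j)\langle v,e_j\rangle=\langle v,r_j\rangle .
\end{equation}

We first apply \eqref{eq:key} to $v$. Since $1=\langle v,v\rangle\le C\|v\|^2$, there is an index $b\le N'$ with $|\langle v,e_b\rangle|\ge1/C_\eps$. Then \eqref{eq:pair} and \eqref{eq:approx} give $\lambda=\lambda_b+O_\eps(\sqrt\tau)$. By the upper bound on $\lambda$ and the gap condition, $b\le l$, and $|\lambda-\lambda_j|\ge1/C$ for all $j\ne b$.

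Write $v=ce_b+z$ with $\langle z,e_b\rangle=0$, so that $|c|\le2$. Put $\theta=\tau+\sqrt\tau\|z\|$. By \eqref{eq:approx}, the right side of \eqref{eq:pair} is
$$
c\langle e_b,r_j\rangle+\langle z,r_j\rangle=O_\eps(\theta),\qquad j\le N'.
$$
Taking $j=b$ gives $\lambda-\lambda_b=O_\eps(\theta)$. Taking $j\ne b$ gives $\langle v,e_j\rangle=O_\eps(\theta)$, and hence $\langle z,e_j\rangle=O_\eps(\theta)$. We now apply \eqref{eq:key} to $z$. Since $(A-\lambda)z=c(\lambda-\lambda_b)e_b-cr_b$ and $b\le N$,
$$
\|z\|\le C\eps\sqrt\tau+C_\eps(\tau+\sqrt\tau\|z\|).
$$
For small $\tau$ this gives $\|z\|\le C\eps\sqrt\tau$, so $\theta=O(\tau)$. From $1=c^2\langle e_b,e_b\rangle+\langle z,z\rangle$ we get $|c|=1+O(\tau)$. With $a_l$ the sign of $c$, we have shown that
$$
|\hat\lambda_l-\lambda_b|\le C_\eps\tau,\qquad\|a_lv_l-e_b\|\le C\eps\sqrt\tau .
$$
Two orthonormal vectors cannot both be this close to $\pm e_b$. So the map $l\mapsto b$ is injective, and $b\le l$ forces $b=l$.

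It remains to read off the statement. The same upper bound shows that $\hat\lambda_0,\dots,\hat\lambda_N$ are simple, because it applies to any unit eigenvector for these eigenvalues. So we may write $v_l=c_l\vec\eta_l$, and \eqref{eq:P} gives
$$
c_l^2=\frac1m\sum_iv_{l,i}^2=(1+O(\tau))\sum_i\omega_if(\phi_i)v_{l,i}^2\in[\kappa^{-1}-C\tau,\ \kappa+C\tau].
$$
By Step 1, and since $Ge_l=\eta_l+O(\tau)$ by \eqref{eq:GR},
$$
a_lc_l\hat\eta_l=\frac{G(a_lv_l)+O(\tau)}{1+O(\tau)}=Ge_l+O(\eps\sqrt\tau)=\eta_l+O(\eps\sqrt\tau).
$$
For the invariant extension, replace $G$ by $\Pi G$. Replacing $\eps$ by $\eps/C$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:point}}

Fix $\phi$ and put $F=\sqrt{f/f(\phi)}\,\{g(\phi)-g\}$. Apply Lemma~\ref{lm:sample} with the additional functions $1$, $f$ and $F$. At this bandwidth $\sqrt{\log m/m}\,\|K_x\|=O(\tau^2\sqrt{\log m})$, so \eqref{eq:GR} holds with $\tau^{3/2}$ in place of $\tau^2$. As in Step 1, $D_i=f(\phi_i)+O(\tau)$ and $D(\phi)=\Pi GRf(\phi)=f(\phi)+O(\tau)$. Therefore
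$$
tL^t_{m,n}g(\phi)=\Pi GRF(\phi)+O(\tau)\,\Pi GR|F|(\phi).
$$
We have $|F|\le C\rho_x$ for every $x$ in the fiber over $\phi$. As in Step 2, Lemma~\ref{lm:heat} with $q=1$ shows that the right side is $HF(\phi)+O(\tau^{3/2})$. Since $F$ is twice differentiable and $F(\phi)=0$, this equals $\tau\Delta F(\phi)+o(\tau)$. Finally, at $\phi$,
$$
\Delta F=-\Delta g-f^{-1}\nabla f\cdot\nabla g=-f^{-1}\operatorname{div}(f\nabla g).
$$
Dividing by $t=4\tau$ gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:knn}}

We follow the usual argument for nearest neighbor rules under a margin condition \citep{audibert2007,chaudhuri2014}. Here $o(1)$ refers to $k/s\to0$ and $t\to0$.

\subsubsection*{Step 1: the neighbors lie in nearby fibers}

Fix $x$. We show that, with probability at least $1-e^{-k/4}$, each of its $k$ nearest neighbors $y$ satisfies $\rho_x(y)\le\delta$.

Consider $\hat h_{\hat\Theta}$ first. Small geodesic balls have asymptotically Euclidean volume, so $\PP(\rho_x(X)\le2\varrho)\ge2k/s$. By the Chernoff bound, at least $k$ labeled points satisfy $\rho_x\le2\varrho$, except with probability $e^{-k/4}$. Each neighbor $y$ then satisfies $|\hat\Theta(y)-\hat\Theta(x)|\le|\hat\Theta(y')-\hat\Theta(x)|$ for one such point $y'$.

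Theorem~\ref{thm:main} gives $\Theta=S\hat\Theta+O(\eps\sqrt t)$, where $S=\operatorname{diag}(a_lc_l)$ has condition number at most $\kappa+o(1)$. Hence
$$
|\Theta(y)-\Theta(x)|\le(\kappa+o(1))\,2\varrho\max_{|\xi|=1}|d\Theta(\xi)|+O(\eps\sqrt t).
$$
On the compact submanifold $\Theta(\Ncal_s)$, the ratio of geodesic to Euclidean distance tends uniformly to one as the latter tends to zero. For small $\eps$, $t$ and $k/s$, it follows that
$$
\rho_x(y)\le3\kappa\chi\varrho+\sqrt t/4\le\delta .
$$
For $\hat h_\Theta$, the same argument applies with $S=I$ and no error term, and gives $\rho_x(y)\le3\chi\varrho$. For $\hat h_X$, the geodesic ball in $\Mcal$ about $x$ of radius $\{3\kappa k/(sw_d)\}^{1/d}$ has probability at least $2k/s$. When it contains $k$ labeled points, every neighbor lies within $1+o(1)$ times that radius, and so within $\delta$.

\subsubsection*{Step 2: the vote}

Put $a=\max\{2L\delta^\alpha,C_\beta k^{-1/2}\}$ and $\zeta(x)=|\gamma(x)-1/2|\le1/2$. Condition on the positions of the labeled points. On the event of Step 1, the expected fraction of positive labels among the neighbors is within $a/2$ of $\gamma(x)$. If $\zeta(x)>a$, Hoeffding's inequality shows that $\hat h(x)$ differs from the Bayes rule with total probability at most
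$$
e^{-k/4}+e^{-k\zeta(x)^2/2}\le2e^{-k\zeta(x)^2/2}.
$$
Such a disagreement costs $2\zeta(x)$ in risk. Summing over the sets $\{ja<\zeta\le(j+1)a\}$, $j\ge0$, we find
$$
r(\hat h)\le C_0a^{1+\beta}\Big\{2+4\sum_{j\ge1}(j+1)^{1+\beta}e^{-j^2C_\beta^2/2}\Big\}\le3C_0a^{1+\beta}
$$
when $C_\beta$ is large enough. \qed

\subsection{Technical Lemmas and Proofs}\label{sc:lemmas}

\begin{lemma}\label{lm:heat}
Let $x\in\Mcal$ and $q\in\{0,1,2\}$. If $g$ is continuous and $|g(y)|\le|x-y|^q$ on $\Mcal$, then
$$
|Hg(x)|\le C\tau^{q/2}\qquad\text{and}\qquad|Kg(x)-Hg(x)|\le C\tau^{1+q/2}.
$$
\end{lemma}

\begin{proof}
Write $z=y-x=z^\top+z^\perp$ for the parts tangent and normal to $\Mcal$ at $y$, and let $\mathbf h$ be the mean curvature vector at $y$. As functions of $y\in\Mcal$,
$$
\nabla|z|^2=2z^\top,\qquad\Delta|z|^2=2d+2\,\mathbf h\cdot z^\perp .
$$
The second expression is bounded, so $H_\sigma|z|^2\le|z|^2+C\sigma$ by (F2). Jensen's inequality gives
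$$
|H_\sigma g|\le(|z|^2+C\tau)^{q/2},\qquad0\le\sigma\le\tau .
$$
At $y=x$ this is the first claim.

Now let $p_\sigma(y)=(4\pi\sigma)^{-d/2}e^{-|z|^2/(4\sigma)}$. The same two identities and (F1) give
$$
(\partial_\sigma-\Delta)p_\sigma=\Big(\frac{|z^\perp|^2}{4\sigma^2}+\frac{\mathbf h\cdot z^\perp}{2\sigma}\Big)p_\sigma,
\qquad|(\partial_\sigma-\Delta)p_\sigma|\le C\sigma^{-d/2}e^{-|z|^2/(8\sigma)}.
$$
The integral $\int_\Mcal p_\sigma H_{\tau-\sigma}g\,dy$, taken with respect to volume, tends to $Kg(x)$ as $\sigma\uparrow\tau$. It tends to $Hg(x)$ as $\sigma\downarrow0$, because $p_\sigma$ is an approximate identity at $x$. Differentiating in $\sigma$ and integrating by parts, we obtain
\begin{align*}
|Kg(x)-Hg(x)|&=\Big|\int_0^\tau\!\!\int_\Mcal(\partial_\sigma-\Delta)p_\sigma\cdot H_{\tau-\sigma}g\,dy\,d\sigma\Big|\\
&\le C\int_0^\tau\!\!\int_\Mcal\sigma^{-d/2}e^{-|z|^2/(8\sigma)}(|z|^2+\tau)^{q/2}\,dy\,d\sigma .
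\end{align*}
Split $\Mcal$ into the shells $j\sqrt\sigma\le|z|<(j+1)\sqrt\sigma$. The volume bound in (F1) shows that the inner integral is $O(\tau^{q/2})$, which proves the second claim.
\end{proof}

\begin{lemma}\label{lm:sample}
Let $m\ge3$, $n\ge1$ and $1/m\le t\le1$. Let $\Fcal$ consist of $K_x,\rho_x,\rho_x^2$ for all $x\in\Mcal$, and at most $m$ further nonrandom continuous functions. With probability at least $1-m^{-2}$,
$$
\Big|[Rg,Rg']-\int g\,Jg'\,d\nu\Big|\le C\sqrt{\frac{\log m}m}\,\|g\|\|g'\|\qquad\text{for all }g,g'\in\Fcal .
$$
\end{lemma}

\begin{proof}
Rescale every nonzero function in $\Fcal$ to have norm one. The product $(Rg)_i(Rg')_i$ involves $n$ pairs of equal views and $n(n-1)$ pairs of conditionally independent views. Hence
$$
\EE\{(Rg)_i(Rg')_i\mid\phi_i\}=\frac1n\Pi(gg')(\phi_i)+\Big(1-\frac1n\Big)\Pi g(\phi_i)\,\Pi g'(\phi_i).
$$
So $[Rg,Rg']$ is an average of $m$ independent variables, bounded by $\kappa$, with mean $\int g\,Jg'\,d\nu$.

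Restrict $x$ to a $1/m$-net of $\Mcal$ with at most $Cm^d$ points. This leaves at most $Cm^{2d}$ pairs $(g,g')$, and for these the claim follows from Hoeffding's inequality and a union bound. The rescaled functions $K_x,\rho_x,\rho_x^2$ are $C\sqrt m$-Lipschitz in $x$ for the supremum norm. Moving $x$ to the nearest point of the net therefore changes both $[Rg,Rg']$ and $\int g\,Jg'\,d\nu$ by at most $C/\sqrt m$.
\end{proof}

\end{document}
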